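\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Aop}{\mathcal{A}_\lambda^{\pi,\mu}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\XA}{\mathcal{X}\times\mathcal{A}}
\newcommand{\push}[1]{\left(\mathrm{b}_{#1}\right)_{\#}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Off-policy Distributional Q($\lambda$) as a Geometric Series:\\ A Short Proof of Contraction with the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the contraction theorem of Tang, Rowland, Munos, \'Avila Pires and Dabney for off-policy distributional Q($\lambda$). The operator is a geometric series of one-step back-ups, so the triangle inequality bounds it without an expansion over reward sequences. The proof covers the full theorem and gives a rate that is strictly smaller for $p>1$ and $0<\lambda<1$. We show that this rate is sharp, and we enlarge the range of policies for which the categorical algorithm is guaranteed to converge.
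\end{abstract}

\section{Introduction}

Distributional reinforcement learning (RL) estimates the law of the discounted return \citep{bellemare2017,bdr2023}. Multi-step methods propagate reward information quickly, but they need a correction when the data come from a behavior policy $\mu$ other than the target policy $\pi$. Distributional Retrace corrects with importance ratios \citep{tang2022}. Off-policy distributional Q($\lambda$), due to \citet{tang2024}, uses only a constant trace $\lambda\in[0,1]$, and its targets can therefore carry negative mass.

The main theorem about this operator $\Aop$ is the Contraction lemma of \citet[Section~3.2]{tang2024}. Let $\gamma$ be the discount factor and $\epsilon=\max_x\sum_a|\pi(a|x)-\mu(a|x)|$. For every $p\geq1$ and all vectors $\eta_1,\eta_2$ of signed measures of mass one, it states that
\begin{align}
\bar\ell_p\left(\Aop\eta_1,\Aop\eta_2\right)\leq\beta_p\,\bar\ell_p(\eta_1,\eta_2),
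\qquad
\beta_p=\frac{\gamma^{1/p}(1-\lambda+\lambda\epsilon)}{(1-\lambda)^{(p-1)/p}(1-\lambda\gamma)^{1/p}},
\label{eq:original}
\end{align}
where $\bar\ell_p$ is the largest $L^p$ distance between corresponding cumulative distribution functions (CDFs). The original proof, which is the only one we know of, expands the target as a fourfold sum over times, states, actions and reward sequences. It then bounds each coefficient, moves the signs into the measures, and renormalizes the coefficients in order to apply the convexity of $\ell_p^p$.

In this work, we prove Eqn~\eqref{eq:original} from the definitions without that expansion. The contributions are as follows.

\paragraph{A short proof.} The Bellman operator $\T^w$ makes sense for arbitrary real action weights $w$ in place of a policy, and its norm is at most $\gamma^{1/p}\norm{w}_1$. On differences of CDFs, a telescoping sum gives
\begin{align*}
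\Aop=\sum_{t=0}^\infty(\lambda\T^\mu)^t\,\T^{\pi-\lambda\mu},
\qquad\text{whose norm is at most}\qquad
\alpha_p\coloneqq\frac{\gamma^{1/p}\norm{\pi-\lambda\mu}_1}{1-\lambda\gamma^{1/p}}.
\end{align*}
The triangle and H\"older inequalities show that $\alpha_p\leq\beta_p$. This is the whole argument (Lemmas~\ref{lemma:onestep} and~\ref{lemma:series} and Theorem~\ref{thm:main}). The factorization is the distributional form of the one that \citet{harutyunyan2016} use for expected returns.

\paragraph{The sharp rate.} Deterministic chains show that $\alpha_p$ cannot be lowered uniformly over Markov decision processes (Lemma~\ref{lemma:sharp}). It is finite at $\lambda=1$ for every $p$, and it improves on $\beta_p$ even on-policy.

\paragraph{Categorical representation.} The projected recursion converges under the same condition $\lambda\epsilon<(1-\gamma)/\gamma$ as value-based Q($\lambda$) (Lemma~\ref{lemma:categorical}). Table~\ref{table:comparison} summarizes the comparison.

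\begin{table}[t]
\centering
\caption{Guarantees for distributional Q($\lambda$), with $\epsilon=\norm{\pi-\mu}_1$.}
\label{table:comparison}
\vspace{4pt}
\small
\begin{tabular}{l|c|c}
\toprule
Guarantee & \citet{tang2024} & This work\\
\midrule
Rate under $\bar\ell_p$, off-policy & $\beta_p$ & $\alpha_p\leq\beta_p$\\[4pt]
Rate under $\bar\ell_p$, on-policy & $\left(\frac{\gamma(1-\lambda)}{1-\lambda\gamma}\right)^{1/p}$ & $\frac{\gamma^{1/p}(1-\lambda)}{1-\lambda\gamma^{1/p}}$\\[8pt]
Contraction under $\bar\ell_2$ & $\lambda\epsilon<\sqrt{(1-\lambda)(\gamma^{-1}-\lambda)}+\lambda-1$ & $\lambda\epsilon<\gamma^{-1/2}-1$\\[4pt]
Categorical recursion converges & $\lambda\epsilon<\sqrt{(1-\lambda)(\gamma^{-1}-\lambda)}+\lambda-1$ & $\lambda\epsilon<\gamma^{-1}-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

We work in the setting of \citet{tang2024}: a Markov decision process (MDP) with finite state space $\mathcal{X}$, finite action space $\mathcal{A}$, finitely many reward values and discount $\gamma\in(0,1)$.\footnote{If $\gamma=0$, the target defined in Eqn~\eqref{eq:operator} is the law of $R_0$ for every $\eta$, and Eqn~\eqref{eq:original} is trivial.} The symbol $\mathbb{E}_\mu$ denotes expectation over a trajectory $(X_t,A_t,R_t)_{t\geq0}$ that starts at $(X_0,A_0)=(x,a)$ and then follows $\mu$. We write $G_{0:t-1}=\sum_{s<t}\gamma^sR_s$, which is zero for $t=0$. For real weights $w(a|x)$, we set $\norm{w}_1=\max_x\sum_a|w(a|x)|$.

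\subsection{Return distributions and the $\ell_p$ distance}

Let $\mathscr{M}_1(\mathbb{R})$ be the set of finite signed measures of mass one. We identify each measure with its CDF, and we identify functions that agree almost everywhere. Fix $p\in[1,\infty)$. For a vector $\xi$ of functions indexed by $\XA$, define
\begin{align*}
\norm{\xi}\coloneqq\max_{x,a}\norm{\xi(x,a)}_{L^p(\mathbb{R})},
\qquad\text{so that}\qquad
\bar\ell_p(\eta_1,\eta_2)=\norm{\eta_1-\eta_2}.
\end{align*}
For $s>0$, the pushforward by $\mathrm{b}_{r,s}(z)=r+sz$ sends a CDF $F$ to $z\mapsto F((z-r)/s)$. This formula defines a linear map on all measurable functions, and a change of variables gives
\begin{align}
\norm{\push{r,s}F}_{L^p}=s^{1/p}\norm{F}_{L^p}.
\label{eq:scaling}
\end{align}
The distributional Bellman operator is
\begin{align}
\T^\pi\eta(x,a)\coloneqq\mathbb{E}\left[\sum_{b\in\mathcal{A}}\pi(b|X_1)\push{R_0,\gamma}\eta(X_1,b)\;\middle|\;X_0=x,A_0=a\right].
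\label{eq:bellman}
\end{align}
Let $\eta^\pi(x,a)$ be the law of $\sum_t\gamma^tR_t$ under $\pi$. It has bounded support, and conditioning on the first transition gives $\T^\pi\eta^\pi=\eta^\pi$.

\subsection{Off-policy distributional Q($\lambda$)}
\label{sec:operator}

With the temporal difference (TD) error $\Delta=\T^\pi\eta-\eta$, define
\begin{align}
\mathcal{A}_n\eta(x,a)\coloneqq\eta(x,a)+\mathbb{E}_\mu\left[\sum_{t=0}^{n-1}\lambda^t\push{G_{0:t-1},\gamma^t}\Delta(X_t,A_t)\right].
\label{eq:operator}
\end{align}
The operator $\Aop$ of \citet{tang2024} is the case $n=\infty$. We consider it on the following domain $\mathscr{D}$.
\begin{itemize}
\item For $\lambda<1$, let $\mathscr{D}=\mathscr{M}_1(\mathbb{R})^{\XA}$. The $t$-th summand has mass zero and total variation $O(\lambda^t)$.
\item For $\lambda=1$, the total variations need not be summable, so we read the sum as a series of CDFs. Let $\mathscr{D}$ consist of all vectors of functions with $\norm{\eta-\eta^\pi}<\infty$. It contains every element of $\mathscr{M}_1(\mathbb{R})^{\XA}$ with bounded support, which is the standing assumption of \citet{tang2024}. By Eqn~\eqref{eq:scaling}, $\Delta=(\T^\pi-I)(\eta-\eta^\pi)$ has finite norm and the $t$-th summand has $L^p$ norm $O(\gamma^{t/p})$.
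\end{itemize}
Both bounds are summable and uniform over trajectories. Hence $\Aop$ maps $\mathscr{D}$ into itself, and the CDFs $\mathcal{A}_n\eta(x,a)$ converge almost everywhere to $\Aop\eta(x,a)$.

\section{Distributional Q($\lambda$) as a geometric series}

We first factor the operator into one-step back-ups and then read off its contraction rate and fixed point. The complete proof of the main theorem is in Appendix~\ref{appendix:main}, and the remaining proofs are in Appendix~\ref{appendix:further}.

\subsection{Back-ups with signed action weights}

For arbitrary real weights $w(b|x)$, define $\T^w$ by writing $w$ for $\pi$ in Eqn~\eqref{eq:bellman}. Then $\T^w\xi$ is linear in $w$ and linear in $\xi$.

\begin{restatable}{lemma}{lemmaonestep}\label{lemma:onestep}
(\textbf{One-step bound}) If $\norm{\xi}<\infty$, then $\norm{\T^w\xi}\leq\gamma^{1/p}\norm{w}_1\norm{\xi}$.
\end{restatable}

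We need only two choices of weights, $w=\mu$ and $w=\pi-\lambda\mu$.

\begin{restatable}{lemma}{lemmaseries}\label{lemma:series}
(\textbf{Geometric series}) Let $S=\lambda\T^\mu$. For every $n\geq1$,
\begin{align*}
\mathcal{A}_n=S^n+\sum_{t=0}^{n-1}S^t\,\T^{\pi-\lambda\mu}.
\end{align*}
\end{restatable}

Since $S$ preserves non-negative measures, any negative mass that the operator creates comes from the single factor $\T^{\pi-\lambda\mu}$.

\subsection{Contraction and fixed point}

Applying Lemma~\ref{lemma:onestep} to each factor in Lemma~\ref{lemma:series} gives the main theorem.

\begin{restatable}{theorem}{theoremmain}\label{thm:main}
(\textbf{Contraction}) For all policies $\pi,\mu$, all $\lambda\in[0,1]$, all $p\geq1$ and all $\eta_1,\eta_2\in\mathscr{D}$,
\begin{align*}
\bar\ell_p\left(\Aop\eta_1,\Aop\eta_2\right)\leq\alpha_p\,\bar\ell_p(\eta_1,\eta_2),
\qquad\text{where}\qquad
\alpha_p=\frac{\gamma^{1/p}\norm{\pi-\lambda\mu}_1}{1-\lambda\gamma^{1/p}}\leq\beta_p.
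\end{align*}
The last inequality is strict when $p>1$ and $0<\lambda<1$.
\end{restatable}

When $\lambda=1$ and $p>1$, the denominator of $\beta_p$ vanishes and we read $\beta_p$ as $+\infty$. If in addition $\pi=\mu$, then $\alpha_p=0$, so the limiting value of the on-policy rate is covered too.

\begin{restatable}{corollary}{corollaryfixed}\label{corollary:fixed}
(\textbf{Fixed point}) We have $\Aop\eta^\pi=\eta^\pi$. If $\lambda\epsilon<\gamma^{-1/p}-1$, then $\alpha_p<1$, and the iterates $\eta_{k+1}=\Aop\eta_k$ satisfy $\bar\ell_p(\eta_k,\eta^\pi)\leq\alpha_p^k\,\bar\ell_p(\eta_0,\eta^\pi)$. In that case no other fixed point lies at finite distance from $\eta^\pi$; in particular, no other has bounded support.
\end{restatable}

For $p=1$ this is the contraction radius $\frac{1-\gamma}{\lambda\gamma}$ of \citet{tang2024}. The next result shows that the short proof loses nothing in the worst case.

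\begin{restatable}{lemma}{lemmasharp}\label{lemma:sharp}
(\textbf{Sharpness}) Fix $\gamma,\lambda,p$ and two distributions $\pi,\mu$ on $\mathcal{A}$, used as the policies at every state. For each $N\geq1$ there are an MDP with $N+2$ states and vectors $\eta_1,\eta_2$ of finitely supported probability distributions such that $\bar\ell_p(\eta_1,\eta_2)=1$ and
\begin{align*}
\bar\ell_p\left(\Aop\eta_1,\Aop\eta_2\right)\geq\alpha_p\left(1-(\lambda\gamma^{1/p})^N\right).
\end{align*}
\end{restatable}

The choice $\pi=(1,0)$ and $\mu=(1-\epsilon/2,\epsilon/2)$ has $\norm{\pi-\lambda\mu}_1=1-\lambda+\lambda\epsilon$. Thus contraction under $\bar\ell_p$ can fail as soon as $\lambda\epsilon>\gamma^{-1/p}-1$. This concerns one application of the operator and does not imply that its iterates diverge.

\paragraph{Truncated traces.} Implementations cut the trace after a few steps. Eqn~\eqref{eq:finite} in the proof of Theorem~\ref{thm:main} shows that $\mathcal{A}_n$ has rate at most $\alpha_p+(1-\alpha_p)(\lambda\gamma^{1/p})^n$. Every truncation with $n\geq1$ is therefore a contraction when $\alpha_p<1$.

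\section{Consequences for the categorical representation}

\paragraph{The projection.} Fix atoms $z_1<\dots<z_m$, and let $\mathscr{M}_{1,c}(\mathbb{R})$ be the set of signed measures of mass one supported on them. Their CDFs equal $0$ below $z_1$, equal $1$ from $z_m$ on, and take an arbitrary constant value on each cell $[z_i,z_{i+1})$. The $\ell_2$ projection $\Pi_c$ onto this set therefore chooses each constant to be the mean of the given CDF over the cell. We apply $\Pi_c$ to vectors entry by entry.

\begin{restatable}{lemma}{lemmacategorical}\label{lemma:categorical}
(\textbf{Projected operator}) For every $p\geq1$, the operator $\Pi_c\Aop$ is $\alpha_p$-Lipschitz under $\bar\ell_p$ on $\mathscr{M}_{1,c}(\mathbb{R})^{\XA}$. If $\alpha_1<1$, and in particular if $\lambda\epsilon<(1-\gamma)/\gamma$, its iterates converge to a unique fixed point $\eta_c$. If moreover $\alpha_2<1$, then
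\begin{align*}
\bar\ell_2(\eta^\pi,\eta_c)\leq\frac{\bar\ell_2(\eta^\pi,\Pi_c\eta^\pi)}{\sqrt{1-\alpha_2^2}}.
\end{align*}
\end{restatable}

\citet{tang2024} obtain convergence when $\beta_2<1$, and the error bound with $\beta_2$ in place of $\alpha_2$. Their radius shrinks to zero as $\lambda\to1$, whereas the radius in Lemma~\ref{lemma:categorical} is always at least $(1-\gamma)/\gamma$. At $\gamma=\lambda=0.9$, the two radii are about $0.050$ and $0.123$.

\section{Related work}

\paragraph{Value-based Q($\lambda$).} The closest earlier argument is Lemma~1 of \citet{harutyunyan2016}. With $P^\pi,P^\mu$ the state-action transition matrices, they factor the error map as $\gamma(I-\lambda\gamma P^\mu)^{-1}(P^\pi-\lambda P^\mu)$ and bound the two factors separately. Our proof follows their plan. What we add is that the same algebra applies to the distributional operators, with $\gamma^{1/p}$ in the role of $\gamma$. Weights of the form $\pi-c\mu$ are also central to the analysis of Retrace by \citet{munos2016}.

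\paragraph{Multi-step distributional operators.} \citet{tang2022} showed that multi-step distributional TD errors depend on the earlier rewards, and analyzed Retrace by writing its target as a mixture of multi-step targets. \citet[Appendix~C]{tang2024} extend that expansion to signed coefficients. In Lemma~\ref{lemma:series} the powers of $\T^\mu$ carry the dependence on earlier rewards, so it never has to be written out. The factor $(1-\lambda)^{-(p-1)/p}$ in $\beta_p$ comes from renormalizing the coefficients of the expansion, which explains its absence from $\alpha_p$.

\paragraph{Linear structure and projections.} For a policy $w$ and a difference of probability distributions $\xi$, Lemma~\ref{lemma:onestep} is the standard $\gamma^{1/p}$-contraction \citep[Proposition~4.20]{bdr2023}. The one-step operator is treated as a linear map on signed measures of mass zero, or on CDF values, by \citet{zhang2023}, \citet{peng2024} and \citet{rowland2024}. The Pythagorean argument in Lemma~\ref{lemma:categorical} is that of \citet{rowland2018}, who also note that the projected one-step operator remains contractive for $p=1$.

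\section{Conclusion}

The contraction theorem for off-policy distributional Q($\lambda$) follows from a one-step norm bound and a telescoping identity. Negative mass and path-dependent TD errors need no separate treatment once the operator is viewed as a linear map on CDFs. The resulting rate is the best one that holds over all MDPs.

\clearpage
\appendix

\section{Proof of the main theorem}
\label{appendix:main}

\lemmaonestep*
\begin{proof}
By the triangle inequality and Eqn~\eqref{eq:scaling}, for every $(x,a)$,
\begin{align*}
\norm{\T^w\xi(x,a)}_{L^p}
\leq\mathbb{E}\left[\sum_b|w(b|X_1)|\,\gamma^{1/p}\norm{\xi(X_1,b)}_{L^p}\right]
\leq\gamma^{1/p}\norm{w}_1\norm{\xi}.
\end{align*}
\end{proof}

\lemmaseries*
\begin{proof}
We have $\mathrm{b}_{G_{0:t-1},\gamma^t}=\mathrm{b}_{R_0,\gamma}\circ\dots\circ\mathrm{b}_{R_{t-1},\gamma}$. Conditioning on $(R_0,X_1,A_1)$ and inducting on $t$, the Markov property gives
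\begin{align*}
\mathbb{E}_\mu\left[\push{G_{0:t-1},\gamma^t}\Delta(X_t,A_t)\right]=(\T^\mu)^t\Delta(x,a).
\end{align*}
Eqn~\eqref{eq:operator} therefore reads $\mathcal{A}_n=I+\sum_{t<n}S^t(\T^\pi-I)$. Replace the leading $I$ by the telescoping sum $S^n+\sum_{t<n}S^t(I-S)$, and use $\T^\pi-S=\T^{\pi-\lambda\mu}$.
\end{proof}

\theoremmain*
\begin{proof}
Let $\xi=\eta_1-\eta_2$. We may assume $\norm{\xi}<\infty$, since otherwise $\lambda<1$, $\alpha_p>0$ and the bound is infinite. Put $q=\lambda\gamma^{1/p}<1$. By Lemma~\ref{lemma:onestep}, $S$ multiplies norms by at most $q$. Lemmas~\ref{lemma:onestep} and~\ref{lemma:series} then give
\begin{align}
\norm{\mathcal{A}_n\eta_1-\mathcal{A}_n\eta_2}=\norm{\mathcal{A}_n\xi}
\leq\left(q^n+\gamma^{1/p}\norm{\pi-\lambda\mu}_1\sum_{t<n}q^t\right)\norm{\xi}.
\label{eq:finite}
\end{align}
Letting $n\to\infty$, with Fatou's lemma on the left, proves the bound with $\alpha_p$.

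It remains to compare the constants. Writing $\pi-\lambda\mu=(1-\lambda)\pi+\lambda(\pi-\mu)$ gives $\norm{\pi-\lambda\mu}_1\leq1-\lambda+\lambda\epsilon$. This settles $p=1$. For $p>1$ and $\lambda<1$, H\"older's inequality gives
\begin{align*}
\frac{1}{1-q}=\sum_{t\geq0}(\lambda^t)^{(p-1)/p}(\lambda^t\gamma^t)^{1/p}
\leq\frac{1}{(1-\lambda)^{(p-1)/p}(1-\lambda\gamma)^{1/p}}.
\end{align*}
It is strict for $\lambda>0$, as the sequences $(\lambda^t)$ and $(\lambda^t\gamma^t)$ are then not proportional. For $p>1$ and $\lambda=1$ we have $\beta_p=\infty$.
\end{proof}

\section{Proofs of the further results}
\label{appendix:further}

\corollaryfixed*
\begin{proof}
At $\eta=\eta^\pi$ we have $\Delta=0$, so $\eta^\pi$ is fixed. The condition $\lambda\epsilon<\gamma^{-1/p}-1$ rearranges to $\gamma^{1/p}(1-\lambda+\lambda\epsilon)<1-\lambda\gamma^{1/p}$, which implies $\alpha_p<1$. The remaining claims follow from Theorem~\ref{thm:main} with $\eta_2=\eta^\pi$.
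\end{proof}

\lemmasharp*
\begin{proof}
Take states $0,\dots,N+1$ and zero rewards, and let every action move state $t$ to $\min(t+1,N+1)$. Put $w=\pi-\lambda\mu$ and $\nu_t=(1-\gamma^{t/p})\delta_0+\gamma^{t/p}\delta_{\gamma^{-t}}$. For $1\leq t\leq N$, let $(\eta_1(t,b),\eta_2(t,b))$ be $(\delta_0,\nu_t)$ if $w(b)\geq0$ and $(\nu_t,\delta_0)$ otherwise. At states $0$ and $N+1$, let both equal $\delta_0$.

For $1\leq t\leq N$, the difference $\xi=\eta_1-\eta_2$ has CDF $\xi(t,b)=\pm\gamma^{t/p}\mathbf{1}_{[0,\gamma^{-t})}$, with the plus sign exactly when $w(b)\geq0$. Hence $\norm{\xi}=1$. The chain started at $0$ is at state $t$ after $t$ steps, so
\begin{align*}
S^{t-1}\T^w\xi(0,a)=\lambda^{t-1}\sum_bw(b)\push{0,\gamma^t}\xi(t,b)=\lambda^{t-1}\gamma^{t/p}\norm{w}_1\mathbf{1}_{[0,1)}.
\end{align*}
The terms with $t>N$ vanish, as does $S^n\xi(0,a)$ for $n>N$. By Lemma~\ref{lemma:series}, the $\ell_p$ distance between the two targets at $(0,a)$ is $\norm{w}_1\sum_{t=1}^N\lambda^{t-1}\gamma^{t/p}=\alpha_p\left(1-(\lambda\gamma^{1/p})^N\right)$.
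\end{proof}

\lemmacategorical*
\begin{proof}
The function $\Pi_cF-\Pi_cF'$ equals the mean of $F-F'$ on each cell and vanishes off the cells. By Jensen's inequality, $\Pi_c$ is non-expansive under every $\ell_p$, so Theorem~\ref{thm:main} gives the Lipschitz bound. The affine space $\mathscr{M}_{1,c}(\mathbb{R})^{\XA}$ has finite dimension and is therefore complete. Banach's fixed point theorem with $p=1$ gives $\eta_c$ and the convergence.

In each entry, $\eta^\pi-\Pi_c\eta^\pi$ has mean zero on every cell, while $\Pi_c\eta^\pi-\eta_c$ is constant on every cell and zero elsewhere. The two are thus orthogonal in $L^2$, and
\begin{align*}
\bar\ell_2^{\,2}(\eta^\pi,\eta_c)
&\leq_{(a)}\bar\ell_2^{\,2}(\eta^\pi,\Pi_c\eta^\pi)+\bar\ell_2^{\,2}(\Pi_c\eta^\pi,\eta_c)\\
&=_{(b)}\bar\ell_2^{\,2}(\eta^\pi,\Pi_c\eta^\pi)+\bar\ell_2^{\,2}\left(\Pi_c\Aop\eta^\pi,\Pi_c\Aop\eta_c\right)\\
&\leq_{(c)}\bar\ell_2^{\,2}(\eta^\pi,\Pi_c\eta^\pi)+\alpha_2^2\,\bar\ell_2^{\,2}(\eta^\pi,\eta_c).
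\end{align*}
Step (a) is Pythagoras' theorem followed by a maximum over $(x,a)$, step (b) uses the two fixed point equations, and step (c) uses the non-expansion of $\Pi_c$ and Theorem~\ref{thm:main}. All terms are finite because the supports are bounded, and rearranging gives the error bound.
\end{proof}

\end{document}
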